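# Fluctuations of the optimal cost in unit-demand vehicle routing problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal cost of serving $n$ independent uniform points of the unit square from a fixed depot with vehicles of capacity $Q$. For every $Q$ we prove that the variance is $O((1+n/Q^2)\log n)$. Thus, at the critical capacity $Q=\Theta(\sqrt n)$, a cost of order $\sqrt n$ has standard deviation $O(\sqrt{\log n})$. When $Q=o(\sqrt n/\log^2 n)$ we prove a central limit theorem and show that the radial lower bound accounts for asymptotically all of the variance. For fixed $Q$, the gap between the optimal cost and the radial bound has variance $O(\log^3 n)$. The main tool is a variance inequality for symmetric functions of planar points, in which the points are moved continuously rather than resampled. The first variance bound extends to at most $\sqrt n$ depots in a fixed bounded set.

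*Keywords:* Vehicle routing problem; central limit theorem; variance; Poincaré inequality

*2020 Mathematics Subject Classification:* Primary 60D05; Secondary 60F05, 90B06

## 1. Introduction

### 1.1. The random vehicle routing problem

A depot $y$ is fixed in the plane, and customers $X_1,\dots,X_n$ are drawn independently and uniformly from the unit square. A route is a closed tour through the depot and at most $Q$ customers. The vehicle routing problem (VRP) asks for routes of least total length that serve every customer. We write $\mathrm{OPT}$ for this length.

Haimovich and Rinnooy Kan [7] showed that $\mathrm{OPT}$ is at least the radial cost
$$R=\frac2Q\sum_{i=1}^n|X_i-y|,$$
and that it exceeds $R$ by at most the length of a traveling salesman tour. Their analysis determines the leading term of $\mathrm{OPT}$ when $Q$ is much smaller or much larger than $\sqrt n$. Bompadre, Dror, and Orlin [4] proved that for $Q\ge2$ the *excess* $W=\mathrm{OPT}-R$ is of order $\sqrt n$ with probability tending to 1. They used this to improve the guarantee for tour partitioning. Further improvements are due to Mathieu and Zhou [8] and Nie and Zhou [9].

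These results concern the size of the cost. Here we ask how much it varies between instances, and how much of that variation is already visible in $R$.

For the traveling salesman problem much is known. Steele [13] proved that the variance is bounded, Rhee and Talagrand [12] proved Gaussian tail bounds, and Su [15] recently proved a central limit theorem. The classical bounds use the fact that a point can be inserted into a tour at a cost comparable to its distance from the other points. Capacities destroy this property, since all nearby vehicles may be full.

What survives is that replacing $s$ customers changes $\mathrm{OPT}$ by $O(\sqrt s+s/Q)$. The isoperimetric method (see [10], [14]) then bounds the fluctuations by $O(n^{1/4}+\sqrt n/Q)$. For fixed $Q$ and customers in a disc, Rhee [11] showed that $W$ is within $O((n\log n)^{1/3})$ of a constant multiple of $\sqrt n$ with high probability, which gives a central limit theorem in that case. We know of no earlier limit law for capacities that grow with $n$ while remaining binding.

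We prove the following.

1. For every $Q$, $\operatorname{Var}\mathrm{OPT}=O((1+n/Q^2)\log n)$. For $Q\ge\sqrt n$ this lowers the bound on the fluctuations from $n^{1/4}$ to $\sqrt{\log n}$. For $Q$ below a small constant times $\sqrt n$, it is sharp up to the logarithm (Theorem 1).
2. If $Q\le\sqrt n/\log^2n$, then $\operatorname{Var}W=O((\sqrt n/Q)^{3/2}\log n)$. For every $Q$, $\operatorname{Var}W=O(Q^3\log^3n)$ (Theorem 2).
3. If $Q=o(\sqrt n/\log^2n)$, then $\mathrm{OPT}$ is asymptotically normal, with the same asymptotic variance as $R$ (Theorem 3).
4. The upper bound in item 1 holds for at most $\sqrt n$ depots in a fixed bounded set (Theorem 4).

The idea is that moving the customers along a vector field never violates a capacity constraint. We bound the variance of a symmetric function by its derivatives along vector fields, and we bound those derivatives using the optimality of the routes. The variance inequality is related in spirit to the multiscale Poincaré inequality of Giunti, Gu, and Mourrat [6], although its statement and proof differ. We also use the Lipschitz truncation of Acerbi and Fusco [1]. Deformations of the sample have been used for lower bounds on fluctuations by Chatterjee [5].

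Section 2 contains deterministic bounds for optimal solutions, and Section 3 contains the variance inequality. Section 4 combines them. Section 5 treats several depots, and Section 6 lists what remains open.

### 1.2. Notation

Let $S=[0,1]^2$ and $r(x)=|x-y|$. We assume $n\ge8$ and $1\le Q\le n$, and put
$$K=n/Q,\qquad \Lambda=1+\sqrt n/Q.$$
Logarithms are natural. We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$ for a constant $C$ depending only on $y$. For a finite set $Z$, $\operatorname{tsp}(Z)$ is the length of a shortest tour through $Z\cup\{y\}$.

For a function $F(x_1,\dots,x_n)$ and a vector field $w$, let
$$\partial_wF=\sum_{i=1}^n\nabla_iF\cdot w(x_i).$$
The depot is never moved. For a scalar function $\varphi$, we write $\partial_\varphi F$ for $\partial_{\varphi u}F$, where $u$ is either coordinate unit vector. All estimates hold for both choices of $u$.

## 2. Bounds on the sensitivity of an optimal solution

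We use two known facts.

**Lemma 1.** (a) ([14].) *Every finite subset of a square of side $a$ has a cyclic order in which the squared distances between consecutive points sum to $O(a^2)$. In particular, $m$ such points have a tour of length $O(a\sqrt m)$.*

(b) ([2], [7].) *Any set $Z$ of customers can be served at cost at most $\operatorname{tsp}(Z)+(2/Q)\sum_{x\in Z}r(x)$.*

The functions $\mathrm{OPT}$ and $W$ are symmetric and Lipschitz, and their gradients in each variable have norm at most 4. Throughout this section the customers are distinct, differ from $y$, and form a configuration at which $\mathrm{OPT}$ is differentiable. This holds almost surely.

Fix an optimal solution in which at most one route has $Q/2$ or fewer customers. One exists because two such routes can be merged [4, Lemma 4]. It has $O(K)$ routes. Add *dummy* customers, located at the depot, to the start of each route so that every route has exactly $Q$ customers. The original customers are called *real*.

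**Definition 1.** Let $L_t$ be the length of route $t$. The *regret* of a customer $x$ on route $t$ is $g(x)=L_t-2r(x)\ge0$. The *excess* of the route is
$$\varepsilon_t=\frac1Q\sum_{x\in t}g(x)=L_t-\frac2Q\sum_{x\in t}r(x).$$
For a set $Z$ of real customers, let $G_t(Z)$ be the length saved when route $t$ skips its customers in $Z$, and let
$$\Gamma_t(Z)=\min\Big\{\varepsilon_t,\ G_t(Z)+\frac1Q\sum_{x\in Z\cap t}g(x)\Big\}.$$

We have $W=\sum_t\varepsilon_t$. The length of the fixed solution, as a function of the positions, is at least $\mathrm{OPT}$, with equality at the given configuration. The two therefore have the same gradient there, so
$$\partial_w\mathrm{OPT}=\sum_t\partial_wL_t,\qquad \partial_wW=\sum_t\partial_w\varepsilon_t .$$

**Lemma 2.** (a) *Any $M$ routes have total excess $O(\sqrt{MQ})$. In particular, $W\lesssim\sqrt n$ and $\mathrm{OPT}\lesssim\Lambda\sqrt n$, and $O(Q/E^2)$ routes have excess at least $E$.*

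(b) *For every $Z$, $\sum_tG_t(Z)\le\operatorname{tsp}(Z)+(2/Q)\sum_{x\in Z}r(x)$.*

(c) *For a Borel set $I\subset[0,\infty)$ of measure $|I|$, the length of route $t$ inside $\{x:r(x)\in I\}$ is at most $2|I|+\varepsilon_t$.*

(d) *The customers of a route with regret at most $s$ lie on an arc of that route of length at most $s$.*

*Proof.* For (a), replace the $M$ routes using Lemma 1 and invoke optimality. For (b), do the same for the customers in $Z$.

For (c), let $r^*$ be the largest value of $r$ on the route. The route crosses every radius in $(0,r^*)$ twice, so its length outside the given set is at least $2(r^*-|I|)$. Also $L_t-2r^*\le\varepsilon_t$.

For (d), the distance along the route from its start to $x$ lies in $[r(x),L_t-r(x)]$. It is therefore within $g(x)/2$ of $L_t/2$. ∎

The next lemma says that a route responds weakly to moving a set of customers if little can be saved by skipping them. For a field $w$, with the value 0 assigned to the depot, let
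$$D_t(w)=\sum_{(p,q)}\frac{|w(p)-w(q)|^2}{|p-q|},$$
where the sum is over the edges of route $t$ of positive length. Let $D_t^\circ(w)$ be the same sum without the two edges at the depot.

**Lemma 3.** *Suppose that $w$ vanishes at all real customers outside $Z$. Then:*

(a) $|\partial_wL_t|\le\sqrt{2G_t(Z)D_t(w)}$;

(b) $|\partial_w\varepsilon_t|\le\sqrt{2\Gamma_t(Z)D_t(w)}$;

(c) $|\partial_wL_t|\le\sqrt{2G_t(Z)D_t^\circ(w)}+4\max_{x\in Z}|w(x)|$;

(d) *if $w$ is $\lambda$-Lipschitz on the plane and $w(y)=0$, then $|\partial_wW|\lesssim\lambda Q^{3/2}\sqrt{|Z|}$.*

*Proof.* Move each real customer $x$ to $x+\tau w(x)$, where $\tau\in\mathbb R$. Denote the new length and excess by $L_t(\tau)$ and $\varepsilon_t(\tau)$. For vectors $a\ne0$ and $b$,
$$|a+\tau b|\le|a|+\tau\frac{a\cdot b}{|a|}+\min\Big\{\frac{\tau^2|b|^2}{2|a|},\,2|\tau||b|\Big\}.$$
Only customers in $Z$ move, so
$$L_t-G_t(Z)\le L_t(\tau)\le L_t+\tau\,\partial_wL_t+\tfrac12\tau^2D_t(w).$$
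Minimizing over $\tau$ gives (a). Using the second term of the minimum on the two depot edges gives (c).

Since $r$ is convex, we also have $\varepsilon_t(\tau)\le\varepsilon_t+\tau\partial_w\varepsilon_t+\frac12\tau^2D_t(w)$. It suffices for (b) to show that $\varepsilon_t(\tau)\ge\varepsilon_t-\Gamma_t(Z)$. Clearly $\varepsilon_t(\tau)\ge0$. Let $z=|Z\cap t|$. Each moved customer is within distance $L_t(\tau)/2$ of the depot, so
$$\varepsilon_t(\tau)\ge\Big(1-\frac zQ\Big)L_t(\tau)-\frac2Q\sum_{x\in t\setminus Z}r(x)\ge\varepsilon_t-G_t(Z)-\frac1Q\sum_{x\in Z\cap t}g(x).$$
This proves (b).

For (d), we may assume $Q\ge2$, since $W=0$ when $Q=1$. List the customers of route $t$ as $p_1,\dots,p_Q$, and let $J=\sum_{i<Q}|p_i-p_{i+1}|$. Then
$$\varepsilon_t=J+r(p_1)+r(p_Q)-\frac2Q\sum_ir(p_i),\qquad 2J=g(p_1)+g(p_Q)\le Q\varepsilon_t.$$
The function $\nabla r\cdot w$, defined as 0 at $y$, is $3\lambda$-Lipschitz because $|w|\le\lambda r$. Hence $|\partial_w\varepsilon_t|\le7\lambda J\lesssim\lambda Q\varepsilon_t$. At most $|Z|$ routes have a nonzero derivative, and Lemma 2(a) bounds their total excess. ∎

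Lemma 2(b) is enough for Theorem 1. It is wasteful for small $Q$, because it makes no use of the capacity freed by skipping $Z$. The next lemma recovers most of that value.

**Definition 2.** A route is *short* if $\varepsilon_t\le1$. Short routes have length $O(1)$. Put the real customers of the short routes in a cyclic order $\mathcal O$ given by Lemma 1(a). For a short route $t$, let $\kappa_t$ be the sum of the distances from its real customers to their predecessors in $\mathcal O$. For other routes let $\kappa_t=0$. The *weight* of route $t$ is $b_t=\varepsilon_t+\kappa_t$.

By Cauchy–Schwarz, $\sum_t\kappa_t\lesssim\sqrt n$ and $\sum_t\kappa_t^2\lesssim Q$. Together with Lemma 2(a), this gives
$$\sum_tb_t\lesssim\sqrt n,\qquad |\{t:b_t>E\}|\lesssim Q/E^2.\tag{1}$$

**Lemma 4.** *Let $0<E\le2$. Let $Z$ be a set of real customers, all on routes of weight at most $\min\{E,1\}$. Then*
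$$\sum_t\Gamma_t(Z)\lesssim B:=\operatorname{tsp}(Z)+\Big(\sqrt K+\frac{|Z|E}{Q}\Big)\log n+\frac{|Z|\sqrt E}{Q}.$$

*Proof.* Let $z_t=|Z\cap t|$. The routes with $z_t\ge Q/16$ contribute at most $16|Z|E/Q$, since $\Gamma_t\le\varepsilon_t$. Remove their customers from $Z$. We may thus assume that $Z\neq\emptyset$ and that $z_t<Q/16$ for all $t$. Put
$$\Gamma^*=\sum_tG_t(Z)+\frac1Q\sum_{x\in Z}g(x)\ \ge\ \sum_t\Gamma_t(Z).$$
We construct a feasible solution of cost at most $\mathrm{OPT}-\Gamma^*+O(B)$. The lemma then follows from optimality.

Delete $Z$ from the routes. From now on $z_t$ denotes the current number of vacancies in route $t$, and $\ell_t$ its current length. The symbols $L_t$ and $g$ refer to the original solution. Define
$$\Phi=\sum_t\Big(\ell_t-\frac{z_tL_t}{Q}\Big).$$
Initially,
$$\Phi=\mathrm{OPT}-\Gamma^*-\frac2Q\sum_{x\in Z}r(x).\tag{2}$$

*Step 1: gathering the vacancies.* A customer is a *core* customer if its regret is at most $2E$. Each route that met $Z$ originally had at least $Q/2$ core customers. By Lemma 2(d) they lie on an arc of length at most $2E$. We maintain the property that a route with $z_t>0$ has never received a customer.

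For $j=1,2,4,\dots$ with $j<Q/16$, in this order, consider the routes with $j\le z_t<\min\{2j,Q/16\}$. There are at most $|Z|/j$ of them, and at most $O(K)$. Each retains at least $Q/4$ core customers. It therefore has a block of $2j$ of them on an arc of length $O(jE/Q)$. Choose one customer from each block. By Lemma 1(a), we can pair all but at most one of these routes so that the distances between paired representatives sum to $O(\sqrt K)$.

Consider a pair $(t,t')$ whose representatives are at distance $d$. Route $t$ fills its $z_t$ vacancies from the block of $t'$, using a detour of length $2d+O(jE/Q)$. Route $t'$ does not become longer, and it now has at least $2j$ and fewer than $Q/8$ vacancies. Both representatives are core customers, so $|L_t-L_{t'}|\le2d+2E$. Hence $\Phi$ increases by $O(d+jE/Q)$.

Fill the vacancies of the unpaired route, if there is one, with dummies. This increases $\Phi$ by $O(1)$.

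Over all values of $j$, both the increase in $\Phi$ and the total length of the detours are $O(B)$. At the end every route is either full or has $Q/16\le z_t<Q/8$. Call the latter routes *holders*. There are at most $16|Z|/Q$ holders.

*Step 2: dissolving the holders.* A holder still has a core customer, so $\ell_t\ge L_t-2E$. Its remaining customers therefore satisfy
$$\frac2Q\sum_{x\in t}r(x)\le\Big(1-\frac{z_t}Q\Big)\ell_t\le\ell_t-\frac{z_tL_t}{Q}+2E.\tag{3}$$
Delete the holders. Call a real customer of a holder *near* if its regret is at most $\sqrt E$, and *far* otherwise. Each holder has at most $Q\sqrt E$ far customers, and its near customers lie on an arc of length at most $\sqrt E$.

Form a connected network containing $y$ from three parts: a shortest tour through $Z\cup\{y\}$, these arcs, and a tour through $y$ and one point of each arc. Its length is $O(B)$.

The far customers form maximal runs in the order $\mathcal O$. Each run has a predecessor that is not far, because $Z\ne\emptyset$. Join each run to its predecessor by following $\mathcal O$. These paths have total length at most the sum of $\kappa_t$ over the holders, which is $O(|Z|E/Q)$.

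If the predecessor belongs to $Z$ or is near, add the path to the network. Otherwise the predecessor lies on a full route that was originally short. Insert the run into that route by traversing the path twice.

*Step 3: removing the overloads.* Suppose that route $t$ now has $Q+f_t$ customers, with $f_t>0$. Its length is at most $L_t+d_t$, where $d_t$ is the total length of its detours. We know that
$$L_t\lesssim1,\qquad \sum_td_t\lesssim B,\qquad \sum_tf_t\lesssim|Z|\sqrt E.$$
By averaging over cyclic shifts, some $f_t$ cyclically consecutive customers of the route are joined by a path of length at most
$$\frac{f_t}{Q+f_t}(L_t+d_t)\lesssim\frac{f_t}Q+d_t.$$
Remove these customers from the route and add the path to the network. Connect all such paths to $y$ by one tour of length $O(\sqrt K)$. The network still has length $O(B)$, and all remaining routes are feasible.

Double the network to obtain a tour, and serve its customers by Lemma 1(b). The customers added in Step 3 have radial cost $O(\sum_t f_t/Q)=O(B)$. The other customers of the network come from $Z$ or from holders. By (3), the complete solution costs at most
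$$\Phi+\frac2Q\sum_{x\in Z}r(x)+O(B),$$
where $\Phi$ is the value at the end of Step 1. By (2), this is at most $\mathrm{OPT}-\Gamma^*+O(B)$. ∎

## 3. A variance inequality for symmetric functions

Let $\mathbb T=(\mathbb R/2\mathbb Z)^2$. We identify functions on $\mathbb T$ with periodic functions on the plane. Put $\chi_k(x)=e^{\mathrm i\pi k\cdot x}$ for $k\in\mathbb Z^2$, and let
$$N=\big\lfloor\sqrt{n/\log n}\big\rfloor,$$
so that $1\le N^2\le n/2$. Let $\mathcal V$ be the set of real vector fields $v=\sum_{0<|k|\le N}a_k\chi_k$ for which the mean of $|Dv|^2$ over $\mathbb T$ is at most 1. Here $|Dv|$ is the Hilbert–Schmidt norm of the derivative.

**Lemma 5.** *Let $F:S^n\to\mathbb R$ be symmetric and Lipschitz, and let $\Xi=\sup_{v\in\mathcal V}\partial_vF$. For independent uniform points,*
$$\operatorname{Var}F\lesssim\frac1{N^2}\,\mathbb E\sum_i|\nabla_iF|^2+\frac1n\,\mathbb E\,\Xi^2 .$$

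*Proof.* Let $U_1,\dots,U_n$ be independent and uniform on $\mathbb T$, represented in $[-1,1]^2$. Obtain $X_i$ from $U_i$ by taking absolute values of the coordinates, and let $\tilde F(U)=F(X)$. Write
$$\tilde F=\sum_{\mathbf k}f(\mathbf k)\prod_{j=1}^n\chi_{k_j}(U_j),\qquad \mathcal E=\mathbb E\sum_i|\nabla_iF|^2.$$
By Parseval's identity, the terms with $\sum_j|k_j|^2>N^2$ contribute at most $\mathcal E/N^2$ to the variance. Let $H$ be the sum of the terms with $0<\sum_j|k_j|^2\le N^2$. It remains to bound $\|H\|^2=\mathbb EH^2$.

By symmetry, $f(\mathbf k)$ depends only on the multiset of nonzero entries of $\mathbf k$. Each term of $H$ has at most $n/2$ such entries. For sequences $\mathbf k$ of length $n$ or $n+1$, we can therefore define
$$c(\mathbf k)=\frac{f(\mathbf k)}{\sum_j|k_j|}\quad\text{if }0<\sum_j|k_j|^2\le N^2,$$
and $c(\mathbf k)=0$ otherwise. A multiset of $p\le n/2$ nonzero entries occurs $(n+1)/(n+1-p)\le2$ times as often among sequences of length $n+1$ as among sequences of length $n$. Hence
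$$\sum_{k_0,\dots,k_n}\Big(\sum_{j=0}^n|k_j|\Big)^2|c(k_0,\dots,k_n)|^2\le2\|H\|^2.\tag{4}$$

Put $\hat k=k/|k|$ for $k\neq0$, and $\hat0=0$. Define
$$V_i=\frac{\mathrm i}\pi\sum_{k_1,\dots,k_n}\hat k_i\,c(k_1,\dots,k_n)\prod_{j=1}^n\chi_{k_j}(U_j).$$
Then $\sum_i\operatorname{div}_iV_i=-H$, and integration by parts gives
$$\|H\|^2=\mathbb E[\tilde FH]=\mathbb E\sum_i\nabla_i\tilde F\cdot V_i.\tag{5}$$

We now show that the vectors $V_i$ are close to the values of a single random field, namely
$$v(x)=\frac{\mathrm i}\pi\sum_{k_0,\dots,k_n}\hat k_0\,c(k_0,\dots,k_n)\,\chi_{k_0}(x)\prod_{j=1}^n\chi_{k_j}(U_j).$$
This field is real, and its frequencies satisfy $0<|k_0|\le N$. By symmetry and (4), the expected mean of $|Dv|^2$ is
$$\sum|k_0|^2|c|^2\le\frac{2\|H\|^2}{n+1}.\tag{6}$$
The coefficients $c$ are unchanged by sign changes in the coordinates of $k_0$. Thus $v$ commutes with the coordinate reflections, and
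$$\sum_i\nabla_i\tilde F\cdot v(U_i)=\partial_vF(X).\tag{7}$$

In $v(U_i)$, the terms with $k_i=0$ sum to $V_i$. Let $P_i=v(U_i)-V_i$. Fix frequencies $k_j$ for the variables $U_j$ with $j\ne i$, and a frequency $\zeta$ for $U_i$. By the symmetry of $c$, the corresponding Fourier coefficient of $P_i$ is
$$\frac{\mathrm i}{2\pi}\sum_{\substack{k+k'=\zeta\\k,k'\ne0}}(\hat k+\hat k')\,c\big(k,k',(k_j)_{j\ne i}\big).$$
We claim that
$$\sum_{\substack{k+k'=\zeta\\k,k'\ne0}}\frac{|\hat k+\hat k'|^2}{|k||k'|}\lesssim1\quad\text{uniformly in }\zeta\in\mathbb Z^2.\tag{8}$$
The sum vanishes when $\zeta=0$. Otherwise, split it into two parts.

- If $|k|\le2|\zeta|$, then both $|k|$ and $|k'|$ are at most $3|\zeta|$, and one of them is at least $|\zeta|/2$. These terms sum to $O(|\zeta|^{-1}\sum_{0<|k|\le3|\zeta|}|k|^{-1})=O(1)$.
- If $|k|>2|\zeta|$, then $|\hat k+\hat k'|\le2|\zeta|/|k|$ and $|k'|\ge|k|/2$. These terms sum to $O(|\zeta|^2\sum_{|k|>2|\zeta|}|k|^{-4})=O(1)$.

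This proves (8). By Cauchy–Schwarz, followed by symmetry and (4),
$$\mathbb E|P_i|^2\lesssim\sum_{k_0,\dots,k_n}|k_0||k_i||c|^2\le\frac{2\|H\|^2}{n(n+1)}.\tag{9}$$

Substitute $V_i=v(U_i)-P_i$ in (5). Using (6), (7), and (9), we obtain
$$\|H\|^2\lesssim\big((\mathbb E\,\Xi^2)^{1/2}+\mathcal E^{1/2}\big)\frac{\|H\|}{\sqrt n}.$$
Since $N^2\le n$, the lemma follows. ∎

We next reduce general vector fields to Lipschitz functions with a prescribed support.

**Definition 3.** Partition $\mathbb T$ into grid *cells* of side $1/N$. A configuration is *regular* if every cell contains at most $8n/N^2$ real customers. A *test pair* $(\varphi,\Omega)$ consists of a nonempty union of cells $\Omega\subset\mathbb T$, of area $|\Omega|$, and a 1-Lipschitz function $\varphi:\mathbb T\to[0,\sqrt{|\Omega|}]$ that vanishes outside $\Omega$.

If $\Omega\ne\mathbb T$, the bound $\varphi\le\sqrt{|\Omega|}$ is automatic. Indeed, $\varphi\le\sqrt2$, and the open disc of radius $\min\{\varphi(x),1\}$ about $x$ lies in $\Omega$.

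**Proposition 1.** *Let $F:S^n\to\mathbb R$ be symmetric and Lipschitz, with $|\nabla_iF|\le4$ almost everywhere, and let $A\ge1$. Suppose that at almost every regular configuration,*
$$|\partial_\varphi F|\le A\sqrt{n|\Omega|}\quad\text{for all test pairs }(\varphi,\Omega).$$
*Then $\operatorname{Var}F\lesssim A^2\log n$.*

*Proof.* Fix $v\in\mathcal V$. Let $a(x)$ be the supremum of $|v|+|Dv|$ on the cell containing $x$. For a smooth function $\psi$ on a cell, the scaled Sobolev inequality gives
$$\sup|\psi|^2\lesssim N^2\int\big(|\psi|^2+N^{-2}|D\psi|^2+N^{-4}|D^2\psi|^2\big),$$
where the integral is over the cell. Apply this to $v$ and $Dv$, sum over the cells, and use Parseval's identity. We get $\|a\|_2\lesssim1$, and hence $\max a\lesssim N$.

Let $\mathcal M$ be the Hardy–Littlewood maximal operator. Let $h(x)$ be the supremum of $\mathcal Ma$ on the cell containing $x$. Since $a$ is constant on cells, $h\lesssim\mathcal Ma$ pointwise. The maximal theorem gives $\|h\|_2\lesssim1$. Also $|v|\le h\lesssim N$.

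For smooth $v$, the pointwise Sobolev inequality [3] states that
$$|v(x)-v(x')|\lesssim|x-x'|\big(\mathcal M|Dv|(x)+\mathcal M|Dv|(x')\big).$$
Thus $v$ is $O(2^j)$-Lipschitz outside $\Omega_j=\{h>2^j\}$, which is a union of cells. Extend this restriction, one coordinate at a time, to an $O(2^j)$-Lipschitz field $v_j$ on $\mathbb T$.

Choose a constant $j_0$ for which $\Omega_{j_0}\ne\mathbb T$, and $j_1=O(\log n)$ for which $\Omega_{j_1}=\emptyset$. Then
$$v=v_{j_0}+\sum_{j_0\le j<j_1}(v_{j+1}-v_j).$$
The field $v_{j_0}$ has bounded Lipschitz constant and bounded supremum. The field $v_{j+1}-v_j$ is $O(2^j)$-Lipschitz and vanishes outside $\Omega_j$. After scaling, the positive and negative parts of their coordinates give test pairs. At almost every regular configuration we therefore have
$$|\partial_vF|\lesssim A\sqrt n\Big(1+\sum_j2^j|\Omega_j|^{1/2}\Big)\lesssim A\sqrt{n\log n}.$$
The last step uses Cauchy–Schwarz and $\sum_j4^j|\Omega_j|\lesssim\|h\|_2^2$. Hence $\Xi\lesssim A\sqrt{n\log n}$ at these configurations.

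Since $n/N^2\ge\log n$, Chernoff's bound shows that the configuration is regular with probability at least $1-n^{-7}$. In any case $\Xi\lesssim nN$. The result now follows from Lemma 5. ∎

## 4. Probabilistic analysis

In Lemmas 6 and 7 the configuration is regular and satisfies the assumptions of Section 2. For a test pair $(\varphi,\Omega)$ we write $\nu=n|\Omega|$. The set $\Omega$ contains at most $8\nu$ real customers. Let $\Delta$ be the convex hull of $S\cup\{y\}$, which contains all routes.

### 4.1. The variance of the optimal cost

**Lemma 6.** *Let $(\varphi,\Omega)$ be a test pair, and let $Z$ be the set of real customers at which $\varphi>\nu^{-1/2}$.*

(a) *For $\ell>0$, the set $\{x\in\Delta:\varphi(x)>\ell\}$ can be covered by $O(|\Omega|/\ell^2)$ discs of radius $\ell$.*

(b) *Every $Z'\subset Z$ satisfies $\operatorname{tsp}(Z')\lesssim\nu/\sqrt n$ and $\sum_tG_t(Z')\lesssim\Lambda\nu/\sqrt n$.*

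(c) *If $0\le\psi\le\min\{\varphi,\nu^{-1/2}\}$, then $|\partial_\psi\mathrm{OPT}|+|\partial_\psi W|\lesssim\sqrt\nu$.*

*Proof.* For (a), take a maximal $\ell$-separated subset. The open discs of radius $\ell/2$ about its points are disjoint. They lie in the periodic set $\Omega$ and within distance 1 of $\Delta$. Comparing areas proves the claim.

For (b), we may assume that $Z\ne\emptyset$. By (a), it is covered by $M\lesssim\nu^2/n$ discs of radius $\nu^{-1/2}$, where $M\ge1$. Apply Lemma 1(a) to the centers and within each disc. By Cauchy–Schwarz,
$$\operatorname{tsp}(Z)\lesssim\sqrt M+\nu^{-1/2}\sqrt{M|Z|}\lesssim\nu/\sqrt n.$$
The second bound follows from Lemma 2(b).

For (c), at most $8\nu$ customers contribute, and each contributes $O(\nu^{-1/2})$. ∎

**Theorem 1.** *For all $n\ge8$ and $1\le Q\le n$,*
$$\operatorname{Var}\mathrm{OPT}\lesssim(1+n/Q^2)\log n.$$
*There is a constant $c>0$, depending only on $y$, such that $\operatorname{Var}\mathrm{OPT}\ge cn/Q^2$ whenever $Q\le c\sqrt n$.*

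*Proof.* Given a test pair, write $\varphi=\min\{\varphi,\nu^{-1/2}\}+\psi$. The first part is handled by Lemma 6(c).

The function $\psi$ is 1-Lipschitz, so $D_t^\circ(\psi)\le L_t$. It vanishes at the real customers outside the set $Z$ of Lemma 6. Sum Lemma 3(c) over the $O(K)$ routes. Lemmas 2(a) and 6(b) give
$$|\partial_\psi\mathrm{OPT}|\lesssim\Big(\frac{\Lambda\nu}{\sqrt n}\cdot\Lambda\sqrt n\Big)^{1/2}+K\sqrt{|\Omega|}\lesssim\Lambda\sqrt\nu.$$
Proposition 1 applies with $A=O(\Lambda)$ and proves the upper bound.

For the lower bound, let $v=\theta\nabla r$. Here $\theta$ is a fixed smooth probability density with compact support in the interior of $S\setminus\{y\}$. Then $\mathbb E\,\partial_vR=2n/Q$. By Lemmas 3(b) and 2(a),
$$|\partial_vW|\lesssim\sqrt{W\cdot\mathrm{OPT}}\lesssim\sqrt{n\Lambda}.$$
Integration by parts gives
$$\mathbb E\,\partial_v\mathrm{OPT}=-\operatorname{Cov}\Big(\mathrm{OPT},\sum_i\operatorname{div}v(X_i)\Big)\lesssim\sqrt{n\operatorname{Var}\mathrm{OPT}}.$$
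Therefore $2\sqrt n/Q\lesssim\sqrt{\operatorname{Var}\mathrm{OPT}}+\sqrt\Lambda$. This proves the claim when $\sqrt n/Q$ exceeds a sufficiently large constant. ∎

### 4.2. The variance of the excess

The depot edges now need more care. Let $\beta_\rho=(1-r/\rho)_+$.

**Lemma 7.** *For $0<\rho\le2$,*
$$|\partial_{\beta_\rho}W|\lesssim\sqrt n\,\min\{\log n+\Lambda^{2/3},\ Q^{3/2}\log n\}.$$

*Proof.* Put $\eta_s=\beta_s-\beta_{s/2}$. Write $\beta_\rho$ as the sum of $\eta_s$ over those $s\in\{\rho,\rho/2,\dots\}$ with $s\ge1/N$, plus a remainder $\beta_{s'}$ with $s'<1/N$. The remainder is nonzero at $O(\log n)$ real customers, so it contributes $O(\log n)$.

The function $\eta_s$ is $(1/s)$-Lipschitz. It vanishes at $y$ and outside the disc of radius $s$ about $y$. The set $Z_s$ of real customers in this disc has size $O(ns^2)$. Lemma 3(d) gives $|\partial_{\eta_s}W|\lesssim Q^{3/2}\sqrt n$. Summing over the $O(\log n)$ values of $s$ proves the second bound.

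For the first bound, Lemmas 1(a) and 2 give
$$\sum_tG_t(Z_s)\lesssim\sqrt n\,s^2(1+\Lambda s),\qquad \sum_tD_t(\eta_s)\lesssim\frac{Ks+W}{s^2}\lesssim\frac{\sqrt n(1+\Lambda s)}{s^2}.$$
Also $|\partial_{\eta_s}R|\lesssim ns^2/Q\lesssim\sqrt n\Lambda s$. Lemma 3(a) therefore yields
$$|\partial_{\eta_s}W|\lesssim\sqrt n(1+\Lambda s).$$
We use this when $s\le\Lambda^{-1/3}$. For larger $s$, Lemma 3(b) with $\sum_t\Gamma_t\le W\lesssim\sqrt n$ yields
$$|\partial_{\eta_s}W|\lesssim\sqrt{n\Lambda/s}.$$
The sum of these bounds is $O(\sqrt n(\log n+\Lambda^{2/3}))$. ∎

**Theorem 2.** (a) *For all $n\ge8$ and $1\le Q\le n$, $\operatorname{Var}W\lesssim Q^3\log^3n$.*

(b) *If also $Q\le\sqrt n/\log^2n$, then $\operatorname{Var}W\lesssim(\sqrt n/Q)^{3/2}\log n$.*

*Proof.* Fix a regular configuration and a test pair. Let $\rho=\varphi(y)\le\sqrt{|\Omega|}$, and write
$$\varphi=\varphi_0+(\rho-r)_+.$$
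Then $0\le\varphi_0\le\varphi$, the function $\varphi_0$ is 2-Lipschitz, and $\varphi_0(y)=0$. If $\rho>0$, the second part equals $\rho\beta_\rho$. By Lemma 7, its contribution to $\partial_\varphi W$ is
$$O\big(\sqrt\nu\,\min\{\log n+\Lambda^{2/3},\,Q^{3/2}\log n\}\big).\tag{10}$$

Lemma 3(d) gives $|\partial_{\varphi_0}W|\lesssim Q^{3/2}\sqrt\nu$. Together with (10) and Proposition 1, this proves (a).

For (b), we have $\Lambda\ge\log^2n$, and $\Lambda$ is comparable to $\sqrt n/Q$. By Proposition 1 it suffices to show that $|\partial_\varphi W|\lesssim\Lambda^{3/4}\sqrt\nu$. In view of (10) and Lemma 6(c), we need only prove this with $\varphi$ replaced by
$$\psi=(\varphi_0-\nu^{-1/2})_+.$$
This function is 2-Lipschitz. It vanishes at $y$ and at the real customers outside the set $Z$ of Lemma 6. We divide the routes according to their weights.

*Routes of weight greater than 1.* By (1), there are $O(\sqrt n)$ of these routes and their total length is $O(\sqrt n)$. By Lemmas 3(a) and 6(b), the derivative of their total length is $O(\sqrt{\Lambda\nu})$. They carry $O(Q\sqrt n)$ customers, and $\psi\le\sqrt{|\Omega|}$. The derivative of their radial cost is therefore $O(\sqrt\nu)$.

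*Routes of weight at most 1.* Put $E_i=2^iQ/\sqrt n$. Among these routes, let $\mathcal C_0$ contain those with $b_t\le E_0$. For $i\ge1$, let $\mathcal C_i$ contain those with $E_{i-1}<b_t\le E_i$. A nonempty class has $E_i\le2$. By (1) and the bound $O(K)$ on the number of routes, its size $K_i$ and total excess $W_i$ satisfy
$$K_i\lesssim4^{-i}K,\qquad W_i\le K_iE_i\lesssim2^{-i}\sqrt n.\tag{11}$$

We first show that
$$\sum_{t\in\mathcal C_i}D_t(\psi)\lesssim W_i+\min\{K_i,\ \nu\sqrt{K_i/n}\}.\tag{12}$$
The bound with $K_i$ holds because $D_t(\psi)\le4L_t\lesssim1$.

For the other bound, let $\ell=\sqrt{K_i/n}$ and split $\psi$ into $\min\{\psi,\ell\}$ and $(\psi-\ell)_+$. Since $D_t$ is a nonnegative quadratic form, we may treat the parts separately. For either part, an edge contributes at most twice the absolute change of that part along the edge.

The first part changes by at most $\ell$ on each of the $O(\nu)$ edges that meet $Z$. It therefore contributes $O(\nu\ell)$.

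The second part vanishes outside $\{\varphi>\ell\}$. By Lemma 6(a), the values of $r$ on $\Delta\cap\{\varphi>\ell\}$ lie in a set of measure $O(|\Omega|/\ell)$. By Lemma 2(c), this part contributes
$$O(K_i|\Omega|/\ell+W_i)=O(\nu\ell+W_i).$$
This proves (12).

Next, apply Lemmas 6(b) and 4 to the customers of $Z$ on routes of $\mathcal C_i$. These routes have length $O(1)$, so their customers have regret $O(1)$. We obtain
$$\sum_{t\in\mathcal C_i}\Gamma_t(Z)\lesssim\min\Big\{\frac{\Lambda\nu}{\sqrt n},\ \gamma_i+\sqrt K\log n\Big\},\qquad \gamma_i=\frac\nu{\sqrt n}+\frac\nu Q\big(E_i\log n+\sqrt{E_i}\big).\tag{13}$$

Combine (12) and (13) using Lemma 3(b) and Cauchy–Schwarz. By (11),
$$\begin{aligned}
\Big|\sum_{t\in\mathcal C_i}\partial_\psi\varepsilon_t\Big|^2
&\lesssim\frac{\Lambda\nu}{\sqrt n}\,W_i+\gamma_iK_i+\sqrt K\log n\cdot\nu\sqrt{K_i/n}\\
&\lesssim2^{-i}\nu\big(\Lambda\log n+\Lambda^{3/2}\big)\\
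&\lesssim2^{-i}\nu\Lambda^{3/2}.
\end{aligned}$$
Taking square roots and summing over $i$ gives $O(\Lambda^{3/4}\sqrt\nu)$, as required. ∎

### 4.3. The central limit theorem

Let $\sigma^2=\operatorname{Var}|X_1-y|>0$.

**Theorem 3.** *If $Q=Q(n)=o(\sqrt n/\log^2n)$, then $\operatorname{Var}\mathrm{OPT}\sim4\sigma^2n/Q^2$, the correlation between $\mathrm{OPT}$ and $R$ tends to 1, and*
$$\frac{Q}{2\sigma\sqrt n}\big(\mathrm{OPT}-\mathbb E\,\mathrm{OPT}\big)$$
*converges in distribution to a standard normal random variable.*

*Proof.* We have $\operatorname{Var}R=4\sigma^2n/Q^2$. After centering and scaling, $R$ is a normalized sum of bounded independent, identically distributed variables whose law does not depend on $n$. It is therefore asymptotically normal. By Theorem 2(b),
$$\frac{\operatorname{Var}W}{\operatorname{Var}R}\lesssim\Big(\frac Q{\sqrt n}\Big)^{1/2}\log n\longrightarrow0.$$
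All three claims follow from $\mathrm{OPT}=R+W$. ∎

## 5. The multidepot problem

Suppose now that there are $m$ deterministic depots, each with an unlimited fleet, and that every route returns to the depot from which it starts. Let $\mathrm{OPT}_{\mathrm{MD}}$ denote the optimal cost.

**Theorem 4.** *If $m\le\sqrt n$ and the depots lie in a fixed bounded set, then for $n\ge8$ and $1\le Q\le n$,*
$$\operatorname{Var}\mathrm{OPT}_{\mathrm{MD}}\le C(1+n/Q^2)\log n,$$
*where $C$ depends only on that set.*

*Proof.* Let $y$ be any one of the depots. The multidepot optimum is at most the optimum from $y$ alone, so it is $O(\Lambda\sqrt n)$. Lemma 2(b) still holds, because $Z$ can be served from $y$. Hence Lemma 6(b) holds as well. Lemma 3(c) concerns a single route and applies with that route's own depot. Lemma 6(c) uses only regularity and the bound on the gradients.

By merging routes, we may assume that each depot has at most one route with $Q/2$ or fewer customers. There are then at most $2K+m=O(\Lambda\sqrt n)$ routes. These are all the estimates used to verify the hypothesis of Proposition 1 in the proof of Theorem 1. That proof therefore gives the stated bound. ∎

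## 6. Summary

For uniform customers in the unit square, the optimal routing cost has variance $O((1+n/Q^2)\log n)$ at every capacity. When $Q=o(\sqrt n/\log^2n)$, it is asymptotically normal, and its fluctuations agree to first order with those of the radial cost. The gap of order $\sqrt n$ identified in [4] is thus nearly the same for most instances.

Several questions remain open. We obtain no limit law when $Q$ is of order $\sqrt n/\log^2n$ or larger. We prove no lower bound on the variance when $Q>c\sqrt n$, and we do not know whether the logarithm in Theorem 1 can be removed. We also do not know whether $\operatorname{Var}W$ is bounded uniformly in $n$ and $Q$.
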